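# A short proof for convex blind deconvolution with diverse inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note concerns the recovery of an impulse response in $\mathbb R^L$ from its convolutions with $N$ unknown inputs, each lying in a known Gaussian subspace of dimension $K$. A theorem of Ahmed, Cosse and Demanet asserts that nuclear norm minimization succeeds when $L\gtrsim K\log^6L$ and $N\gtrsim\log^6L$, up to coherence factors. We give a short and complete proof, which also shows that $L\gtrsim K+\log L$ and $N\gtrsim\log L$ suffice. In place of the golfing scheme, we sum the measurement equations once over the inputs and once over the frequencies. The probabilistic part consists of a scalar estimate, a covering argument, and one use of the matrix Chernoff inequality.**

## I. Introduction

Let $h\in\mathbb R^L$ be an unknown impulse response, and let $m_1,\dots,m_N\in\mathbb R^K$ be unknown messages, stacked into $m\in\mathbb R^{KN}$. Both $h$ and $m$ are fixed and nonzero. The data are the circular convolutions

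$$y_n=h*(C_nm_n),\qquad n\in[N],$$

where the known $L\times K$ matrices $C_n$ have independent real $\mathcal N(0,1)$ entries. This describes $N$ randomly coded messages sent through one unknown channel.

The data depend linearly on $hm^{\mathrm T}$. Let $F$ be the unitary DFT matrix, with rows $f_\ell^{\mathrm H}$ indexed by $\ell\in\mathbb Z/L\mathbb Z$. Write $\hat x=Fx$, and let $c_{\ell,n}^{\mathrm T}$ be row $\ell$ of $FC_n$. Then $\hat y_{n,\ell}=\sqrt L\,\hat h_\ell\,m_n^{\mathrm T}c_{\ell,n}$. Splitting an $L\times KN$ matrix $X$ into $L\times K$ blocks $X_n$, the convex program of [1] reads

$$\begin{aligned}\text{minimize}\quad&\|X\|_*\\ \text{subject to}\quad&\sqrt L\,f_\ell^{\mathrm H}X_nc_{\ell,n}=\hat y_{n,\ell}\quad\text{for all }\ell,n,\end{aligned}\tag{1}$$

where $\|\cdot\|_*$ is the nuclear norm. The guarantees involve the coherences

$$\mu_h^2=L\,\frac{\|\hat h\|_\infty^2}{\|h\|_2^2},\qquad \mu_m^2=N\max_n\frac{\|m_n\|_2^2}{\|m\|_2^2}.$$

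This approach to blind deconvolution was analyzed for a single input in [2]. The argument of [1] builds a dual certificate by the golfing scheme [3]. It needs a random partition of the measurements, control of the coherences of all iterates, and two concentration lemmas whose proofs are deferred. The subsequent journal paper [4] carries out a golfing argument, but assumes that $h$ is sparse. Cosse [5] treats arbitrary $h$ through a Neumann series and Gaussian chaos estimates, under the stronger conditions $L\gtrsim\mu_h^2K^{3/2}$ and $N\gtrsim\mu_m^2K^{1/2}$ up to logarithms. We know of no earlier complete proof at the scalings stated in [1].

The optimality criterion used in [1] requires a certificate of accuracy about $K^{-1/2}$, which is why it must be refined iteratively. We measure the error in the impulse response by a weighted $\ell_1$ norm in frequency. Constant accuracy is then enough, and the phases of the measurements supply it in one step.

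Several ingredients are borrowed. Replacing an $\ell_2$ isometry by an $\ell_1$ lower bound is an idea from PhaseLift [6], where it is also paired with a one-step certificate; see also [7]. The identity for the correlation of a Gaussian vector with the sign of a measurement is familiar from one-bit sensing [8]. The first step of Proposition 1 is the usual subgradient inequality [9], and the covering argument is classical [10].

## II. Main Result

The probability of failure splits into two terms, one for each coherence. The variable in (1) may be real or complex, and $\hat h$ and $m$ may have zero entries or blocks.

**Theorem 1.** *There are absolute constants $C_0,c_0>0$ such that, if $L\ge C_0\mu_h^2K$, then $hm^{\mathrm T}$ is the unique solution of (1) except with probability at most*

$$C_0\,e^{-c_0L/\mu_h^2}+3L\,e^{-c_0N/\mu_m^2}.$$

In particular, the failure probability is $\mathcal O(L^{-\beta})$ once

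$$L\gtrsim\mu_h^2(K+\beta\log L),\qquad N\gtrsim(1+\beta)\mu_m^2\log L.\tag{2}$$

No upper bound on $N$ is needed. This contains the main theorem of [1].

**Corollary 1** ([1, Theorem 1])**.** *With absolute implied constants, for every $\beta>0$, the conditions $L\gtrsim\beta\mu_h^2K\log^6L$ and $N\gtrsim\beta\mu_m^2\log^6L$ imply that $hm^{\mathrm T}$ is the unique solution of (1) with probability $1-\mathcal O(L^{-\beta})$.*

*Proof.* If $\beta\log L<1$, then $eL^{-\beta}>1$ and there is nothing to prove. Otherwise $L\ge2$ and $\beta\log^6L\gtrsim(1+\beta)\log L\ge1$, so (2) holds. ∎

## III. Mathematical Argument

We write $\|\cdot\|$ for the Euclidean and operator norms, and rescale so that $\|h\|=\|m\|=1$. Put $w_\ell=|\hat h_\ell|^2$ and $p_n=\|m_n\|^2$. Each family of weights sums to one, and

$$w_\ell\le\mu_h^2/L,\qquad p_n\le\mu_m^2/N.$$

We use the standard description of the DFT of real white noise. One has $c_{-\ell,n}=\bar c_{\ell,n}$, and apart from this pairing the vectors $c_{\ell,n}$ are independent. For a real unit vector $\theta$, the variable $c_{\ell,n}^{\mathrm T}\theta$ is a standard Gaussian, real if $\ell=-\ell$ and complex otherwise, with mean square one. It is independent of the centered vector $(I-\theta\theta^{\mathrm T})c_{\ell,n}$.

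Write $m_n=\sqrt{p_n}\,\theta_n$ with $\theta_n$ a real unit vector. Set $g_{\ell,n}=c_{\ell,n}^{\mathrm T}\theta_n$, which is almost surely nonzero, and $\gamma_\ell=\mathrm E|g_{\ell,n}|\in[\sqrt{2/\pi},1]$. Define

$$\lambda_{\ell,n}=\frac{\sqrt{p_n}}{\gamma_\ell}\,\frac{\bar g_{\ell,n}}{|g_{\ell,n}|},\qquad z_{\ell,n}=\lambda_{\ell,n}c_{\ell,n}-m_n.$$

The independence just noted gives $\mathrm E z_{\ell,n}=0$. Let $Z_n$ be the $L\times K$ matrix with rows $|\hat h_\ell|z_{\ell,n}^{\mathrm T}$, and let $Z=[Z_1,\dots,Z_N]$. This matrix plays the role of the error of a certificate.

Finally, let $\kappa_n\in[1,\infty]$ be the least number such that every unit vector $\theta\in\mathbb R^K$ satisfies

$$\frac1{\kappa_n}\le\sum_\ell w_\ell|c_{\ell,n}^{\mathrm T}\theta|\le\Big(\sum_\ell w_\ell|c_{\ell,n}^{\mathrm T}\theta|^2\Big)^{1/2}\le\kappa_n.\tag{3}$$

Carrying the $\kappa_n$ as weights will spare us a union bound over $n$. Recovery follows from two deterministic conditions.

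**Proposition 1.** *Suppose that all $\kappa_n$ are finite, and that*

$$\frac18\le\sum_np_n|g_{\ell,n}|\le\Big(\sum_np_n|g_{\ell,n}|^2\Big)^{1/2}\le8\quad\text{for every }\ell,\tag{4}$$

$$\Big\|\sum_n\kappa_n^4Z_nZ_n^{\mathrm H}\Big\|\le10^{-4}.\tag{5}$$

*Then $hm^{\mathrm T}$ is the unique solution of (1).*

*Proof.* Let $X$ be real and feasible with $\|X\|_*\le1$, and put $H=X-hm^{\mathrm T}$. Decompose

$$H=um^{\mathrm T}+hv^{\mathrm T}+\sum_j\sigma_ja_jb_j^{\mathrm T},$$

where $u=Hm$, $v=(I-mm^{\mathrm T})H^{\mathrm T}h$, and the sum is a compact singular value decomposition of $(I-hh^{\mathrm T})H(I-mm^{\mathrm T})$. Thus $a_j\perp h$ and $v,b_j\perp m$. Denote the length-$K$ blocks of $v$ and $b_j$ by $v_n$ and $b_{j,n}$. Feasibility says that, for all $\ell$ and $n$,

$$\hat u_\ell\sqrt{p_n}\,g_{\ell,n}+\hat h_\ell\,c_{\ell,n}^{\mathrm T}v_n+\sum_j\sigma_j\hat a_{j,\ell}\,c_{\ell,n}^{\mathrm T}b_{j,n}=0.\tag{6}$$

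We measure the three parts of $H$ by

$$U=\sum_\ell|\hat h_\ell\hat u_\ell|,\qquad V=\Big(\sum_n\kappa_n^{-4}\|v_n\|^2\Big)^{1/2},\qquad W=\sum_j\sigma_j.$$

*The objective.* The matrix $hm^{\mathrm T}+\sum_ja_jb_j^{\mathrm T}$ has operator norm one. Pairing it with $X$ gives $1+h^{\mathrm T}u+W\le\|X\|_*\le1$. By Parseval's identity, $|h^{\mathrm T}u|\le U$, so

$$W\le U.\tag{7}$$

*Summing over frequencies.* Isolate the middle term of (6), take absolute values, multiply by $|\hat h_\ell|$, and sum over $\ell$. By (3) and Cauchy–Schwarz,

$$\frac{\|v_n\|}{\kappa_n}\le\sum_\ell|\hat h_\ell\hat u_\ell|\sqrt{p_n}\,|g_{\ell,n}|+\kappa_n\sum_j\sigma_j\|b_{j,n}\|.$$

Divide by $\kappa_n\ge1$ and take the Euclidean norm in $n$. The triangle inequality and the upper bound in (4) give

$$V\le8U+W.\tag{8}$$

*Summing over inputs.* Multiply (6) by $\lambda_{\ell,n}$ and sum over $n$. Since $v,b_j\perp m$, the result is

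$$\rho_\ell\hat u_\ell=-\hat h_\ell\sum_nz_{\ell,n}^{\mathrm T}v_n-\sum_j\sigma_j\hat a_{j,\ell}\sum_nz_{\ell,n}^{\mathrm T}b_{j,n},\tag{9}$$

where $\rho_\ell=\gamma_\ell^{-1}\sum_np_n|g_{\ell,n}|\ge1/8$. Take absolute values, multiply by $|\hat h_\ell|$, and sum over $\ell$. Cauchy–Schwarz gives

$$\frac U8\le\|Zv\|+\sum_j\sigma_j\|Zb_j\|\le\frac{V+W}{100}.\tag{10}$$

The last step uses $\kappa_n\ge1$ and (5), which says that $[\kappa_1^2Z_1,\dots,\kappa_N^2Z_N]$ has norm at most $1/100$.

By (7) and (8), $V+W\le10U$. Then (10) gives $U\le\frac45U$, so $U=V=W=0$. The right side of (9) now vanishes for every $\ell$. Hence $u=0$ as well, and $H=0$.

If $X$ is complex and feasible with $\|X\|_*\le1$, the symmetry $\ell\mapsto-\ell$ shows that $\bar X$ has the same two properties. So does $\operatorname{Re}X$, which therefore equals $hm^{\mathrm T}$. Then $1+\|\operatorname{Im}X\|_{\mathrm F}^2=\|X\|_{\mathrm F}^2\le\|X\|_*^2\le1$, so $X=hm^{\mathrm T}$. ∎

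Two elementary lemmas prepare the verification of (4) and (5).

**Lemma 1.** *Let $g_i$ be finitely many independent standard Gaussians, each real or complex. Let $r>0$, and let the weights $\alpha_i\in[0,1/(2r)]$ sum to one. For every $x>0$,*

$$\frac1x\le\sum_i\alpha_i|g_i|\le\Big(\sum_i\alpha_i|g_i|^2\Big)^{1/2}\le x$$

*except with probability at most $2(4/x)^r$.*

*Proof.* The middle inequality always holds. The density of $|g_i|$ is at most one, so $\mathrm E|g_i|^{-1/2}\le\int_0^1t^{-1/2}dt=2$. Also $\mathrm Ee^{|g_i|^2/4}\le2$, the exact value being $\sqrt2$ or $4/3$. The exponents $t_i=2r\alpha_i$ lie in $[0,1]$ and sum to $2r$. The weighted AM–GM inequality, the bound $s\le e^s$, and Jensen's inequality give

$$\mathrm E\Big(\sum_i\alpha_i|g_i|\Big)^{-r}\le\prod_i\mathrm E|g_i|^{-t_i/2}\le\prod_i2^{t_i}=4^r,$$

$$\mathrm E\Big(\sum_i\alpha_i|g_i|^2\Big)^{r/2}\le\prod_i\mathrm Ee^{t_i|g_i|^2/4}\le\prod_i2^{t_i}=4^r.$$

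Apply Markov's inequality to each. ∎

**Lemma 2.** *Let $q=L/(8\mu_h^2)$, and suppose that $q\ge7K$. Then each $\kappa_n$ is almost surely finite, and*

$$\mathrm E\big[\kappa_n^6\,\mathbf 1\{\kappa_n>192\}\big]=\mathcal O(2^{-q}).$$

*Proof.* Call the two middle expressions in (3) $\phi_1(\theta)\le\phi_2(\theta)$. Both are seminorms on $\mathbb R^K$. For $x\ge1$, take a $1/(4x^2)$-net of the unit sphere with at most $(1+8x^2)^K\le(3x)^q$ points [10, Lemma 5.2].

For fixed $\theta$, merging the frequencies $\ell$ and $-\ell$ leaves independent terms with weights at most $2\mu_h^2/L=1/(4q)$. Lemma 1 with $r=2q$ shows that $1/x\le\phi_1\le\phi_2\le x$ on the whole net, except with probability at most

$$2(3x)^q(4/x)^{2q}=2(48/x)^q.$$

When these bounds hold, the maximum $M$ of $\phi_2$ on the sphere satisfies $M\le x+M/4$, so $M\le2x$. On the whole sphere we then have $\phi_1\ge1/x-M/(4x^2)\ge1/(2x)$. Therefore $\mathrm P(\kappa_n>2x)\le2(48/x)^q$.

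This proves finiteness. Summing over dyadic ranges and using $q\ge7$, the expectation is at most $\sum_{j\ge1}(96\cdot2^{j+1})^6\,2^{1-jq}=\mathcal O(2^{-q})$. ∎

We also use the matrix Chernoff inequality [11, Theorem 1.1] in the following form. Let $Q_n$ be independent positive semidefinite $L\times L$ matrices with $\|Q_n\|\le R$, and let $\nu=\|\sum_n\mathrm EQ_n\|$. Then, for $s>8\nu$,

$$\mathrm P\Big(\Big\|\sum_nQ_n\Big\|\ge s\Big)\le L(e\nu/s)^{s/R}\le Le^{-s/R}.\tag{11}$$

*Proof of Theorem 1.* Take $C_0\ge56$, so that Lemma 2 applies.

First, apply Lemma 1 with weights $p_n$, $r=N/(2\mu_m^2)$ and $x=8$. By a union bound over $\ell$, condition (4) fails with probability at most

$$2L\cdot2^{-N/(2\mu_m^2)}.\tag{12}$$

Second, we turn to (5), for which we need two bounds on a single block. By (3), applied to real and imaginary parts, the matrix with rows $|\hat h_\ell|c_{\ell,n}^{\mathrm T}$ has norm at most $\sqrt2\,\kappa_n$. Since $|\lambda_{\ell,n}|^2\le\pi p_n/2$,

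$$\|Z_n\|\le(\sqrt\pi\,\kappa_n+1)\sqrt{p_n}\le3\kappa_n\sqrt{p_n}.\tag{13}$$

The rows of $Z_n$ are centered, and rows $\ell,\ell'$ are independent unless $\ell'=\pm\ell$. After reordering, $\mathrm EZ_nZ_n^{\mathrm H}$ is therefore block diagonal with blocks of size at most two. Its diagonal entries are $w_\ell\mathrm E\|z_{\ell,n}\|^2\le w_\ell\mathrm E\|\lambda_{\ell,n}c_{\ell,n}\|^2\le2Kw_\ell p_n$. Bounding the norm of each block by its trace gives

$$\|\mathrm EZ_nZ_n^{\mathrm H}\|\le4p_nK\mu_h^2/L.\tag{14}$$

Put $s=10^{-4}/2$, and split the sum in (5) according to whether $\kappa_n\le192$. The matrices

$$Q_n=\mathbf 1\{\kappa_n\le192\}\,\kappa_n^4Z_nZ_n^{\mathrm H}$$

are independent, because $Q_n$ depends only on $C_n$. By (13), $\|Q_n\|\le9\cdot192^6\mu_m^2/N$. Since $Q_n\preceq192^4Z_nZ_n^{\mathrm H}$, (14) gives $\nu\le4\cdot192^4/C_0$, which is less than $s/8$ for $C_0$ large enough. By (11), for an absolute constant $c_1>0$,

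$$\mathrm P\Big(\Big\|\sum_nQ_n\Big\|\ge s\Big)\le Le^{-c_1N/\mu_m^2}.\tag{15}$$

By (13) again, the rest of the sum has norm at most $9\sum_np_n\kappa_n^6\mathbf 1\{\kappa_n>192\}$. Since $\sum_np_n=1$, Lemma 2 and Markov's inequality show that this exceeds $s$ with probability

$$\mathcal O\big(2^{-L/(8\mu_h^2)}\big).\tag{16}$$

Outside the events counted in (12), (15) and (16), both (4) and (5) hold. Proposition 1 completes the proof. ∎

## IV. Conclusion

Exact recovery by (1) comes down to the three inequalities (7), (8) and (10). The first expresses optimality, and the other two are weighted sums of the constraints. The argument needs no partition of the measurements, no iteration, and no near-isometry on the tangent space. It covers an arbitrary impulse response and arbitrarily many inputs, and it proves the theorem of [1] under the weaker conditions (2). We have not tried to optimize the constants; empirical thresholds can be found in the phase diagrams of [1] and [4].
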